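# Peak-Aware One-Way Trading: The Sharp Asymptotic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In *peak-aware one-way trading* (PA-OWT), a buyer acquires one unit over $T$ rounds at online prices in $[L,U]$ and is also billed $C$ times its largest purchase. Bibbens et al. placed the optimal competitive ratio between $\sqrt{\kappa/12}$ and $2\sqrt\kappa$, where $\kappa=U/(L+C/T)$. We determine it up to a factor $1+O(\kappa^{-1/6})$, uniformly in all four parameters. Our algorithm lets its peak grow and pays for the growth with savings from earlier purchases. We obtain the bounds $\sqrt{\kappa/8}$ and $\gamma_\infty\sqrt\kappa+2$ for all parameters, where $\gamma_\infty=0.77748\ldots$ has a closed form, and we show that both coefficients are best possible. We also give an approximation scheme for the optimal online algorithm and determine the ratio for unknown horizons to within an additive $1$ in a range of parameters with $L>0$.

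## 1 Introduction

In one-way trading, a buyer sees prices one at a time and must finish a purchase by a deadline. Bibbens, Lechowicz, Christianson, Sun and Hajiesmaili [1] added a peak charge, so that buying $x_t$ at price $p_t$ in each round costs $\sum_tp_tx_t+C\max_tx_t$ in total. The second term models the demand charge on a commercial electricity bill.

Their algorithm, PAWS, uses a fixed water level and a fixed cap on the purchase rate. It is $2\sqrt\kappa$-competitive, and they prove a lower bound of $\sqrt{\kappa/12}$ [1, Theorems 3.2 and 4.1]. To our knowledge these are the best known bounds. They differ by a factor of $4\sqrt3\approx6.9$, which leaves the question:

> *What is the leading term of the optimal competitive ratio of PA-OWT, and which algorithm attains it?*

Without a peak charge and with a long horizon, the optimal ratio is asymptotic to $\sqrt{U/(2L)}$ [6, 8]. One might expect the peak charge simply to replace $L$ by $L+C/T$. This suggests a second question:

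> *Does a peak charge create any difficulty that $\kappa$ does not measure?*

### 1.1 Contributions

Let $\alpha^*$ be the infimum of the competitive ratios of online algorithms for given $L,U,C,T$. Define

$$
\delta=L+\frac CT,\qquad \kappa=\frac U\delta,\qquad z=\frac{C}{\sqrt{U\delta}},\qquad 
\hat\kappa=\max_{1\le t<T}\ \frac{t}{t+1}\cdot\frac{U}{L+C/(T-t)},
$$

where $t$ ranges over integers. Then $\kappa/4\le\hat\kappa\le\kappa$. Also set

$$
A=\frac{\sqrt3}{2}+\operatorname{artanh}\frac1{\sqrt3},\qquad 
\gamma_\infty=\frac{\coth A}{\sqrt2}=\frac1{\sqrt2}\cdot\frac{(2+\sqrt3)e^{\sqrt3}+1}{(2+\sqrt3)e^{\sqrt3}-1}=0.77748\ldots
$$

Section 2.3 defines a function $\gamma(z)\in(1/\sqrt2,\gamma_\infty]$ through an explicit family of convex programs. It tends to $1/\sqrt2$ as $z\to0$ and to $\gamma_\infty$ as $z\to\infty$.

**Competitive results.** Our main theorem holds under the assumptions of [1], recalled in Section 2.2.

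**Theorem 1.1.** *With an absolute implied constant,*

$$
\alpha^*=\gamma(z)\sqrt{\hat\kappa}+O(\kappa^{1/3}).
$$

*Moreover, for all parameters,*

$$
\sqrt{\kappa/8}\ \le\ \alpha^*\ \le\ \min\{\kappa,\ \gamma_\infty\sqrt\kappa+2\},
$$

*and neither coefficient of $\sqrt\kappa$ can be improved.*

The upper bound is smaller than $2\sqrt\kappa$ for every $\kappa>1$. For the experimental parameters of [1] ($L=0$, $C=U/2$, $T=96$), it lowers the guarantee from $27.7$ to $12.8$.

The theorem also answers the second question. For $L=0$ and fixed $U,C$, it gives $\alpha^*\sim\gamma_\infty\sqrt\kappa$ as $T\to\infty$. This exceeds the peak-free prediction $\sqrt{\kappa/2}$ by the factor $\coth A\approx1.0995$.

**Extensions.** The asymptotic formula says little when $\kappa$ is moderate. We therefore give, for every fixed $\epsilon>0$, an algorithm that is $(1+\epsilon)\alpha^*$-competitive for all parameters and runs in time polynomial in $T$ (Theorem 5.1). Theorem 5.2 treats unknown horizons.

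**Technical insights.** We isolate a game with no deadline and solve it exactly. Its optimal strategy keeps a descending price threshold, records the savings from purchases below that threshold, and uses them to pay for a higher peak. Any failure of this strategy yields a finite certificate, which we call a *ramp*. A convexity argument turns every ramp into a lower bound against all strategies. To restore the deadline, we combine the descending threshold with an ascending lower bound on the offline cost, and finish buying when they meet.

### 1.2 Related Work

**Online search.** El-Yaniv et al. [3] introduced threat-based one-way trading, and Lorenz et al. [8] solved the minimization version of $k$-search. Later work covers inventory constraints [7], switching costs [6], and prescribed rate limits [10]. Threshold curves and slowly descending adversarial prices come from this literature. Our rule for short horizons is a standard threshold rule.

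**Peak charges.** From [1] we take the model, the water-filling description of the offline optimum, and the two-instance argument that Proposition 4.5 refines. Zhang et al. [11] treat peak-aware dispatch of inflexible demand as a rent-or-buy problem. The growth of our purchase rate resembles the exponential rules used there and in randomized and fractional ski rental [2, 5].

**Approximating optimal ratios.** Competitive-ratio approximation schemes were introduced by Günther et al. [4]. Ours combines Theorem 1.1 with a routine discretization.

## 2 Problem and Preliminaries

This section fixes the model and defines the function $\gamma$.

### 2.1 Problem Formulation

In round $t\in[T]$ the buyer sees $p_t$ and irrevocably chooses $x_t\ge0$. It must reach $\sum_tx_t\ge1$, and it pays $\sum_tp_tx_t+C\max_tx_t$. Truncating purchases never increases this cost, so we assume $\sum_tx_t=1$.

An algorithm is $\alpha$-competitive if its cost is at most $\alpha\,\mathrm{OPT}$ on every sequence, where $\mathrm{OPT}$ is the optimal offline cost. Since the cost is convex, a randomized algorithm can be replaced by its expected purchases. Our lower bounds therefore cover randomized algorithms too.

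### 2.2 Preliminaries & Assumptions

As in [1], prices lie in $[L,U]$ with $0\le L<U$, the parameters $L,U,C,T$ are known, and $0<C<(T-1)(U-L)$. Thus $T\ge2$ and $\kappa>1$.

Write $\beta=C/T$ and $q_t=p_t-L$. The *water level* $\ell(q_1,\dots,q_t)$ is the unique solution $\ell$ of

$$
\sum_{j\le t}(\ell-q_j)_+=C.
$$

Appending a price cannot raise the water level, and increasing a price cannot lower it.

**Lemma 2.1** ([1, Lemma 3.1]). *Let $\ell=\ell(q_1,\dots,q_T)$. Then $\mathrm{OPT}=L+\ell\ge\delta$, and it is optimal to buy equal amounts in the rounds with $q_t\le\ell$.*

**Lemma 2.2.** *Buying $1/T$ in every round is $\kappa$-competitive.*

*Proof.* If $\ell\ge U-L$, this schedule is optimal by Lemma 2.1. Otherwise $C\le\sum_t(U-L-q_t)$, so its cost $L+(\sum_tq_t+C)/T$ is at most $U=\kappa\delta$. ∎

### 2.3 The Level Game

The *level game* with parameters $\Theta,C>0$ starts at level $\theta_0=\Theta$. In round $t$ the player sees $q_t\ge0$, buys $y_t\in[0,\theta_{t-1}]$, and moves to $\theta_t=\theta_{t-1}-y_t$. There is no deadline, but the player must maintain

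$$
\theta_t\le\ell(q_1,\dots,q_t),\qquad\text{equivalently}\qquad\sum_{j\le t}(\theta_t-q_j)_+\le C. \tag{1}
$$

Its cost is $\sum_tq_ty_t+C\max_ty_t$. A strategy is *valid for $N$ rounds* if it maintains (1) on all sequences of at most $N$ prices from $[0,\Theta]$.

**Definition 2.3.** A *ramp* for $(\Theta,C)$ consists of $n\ge1$, numbers $v_0,\dots,v_n>0$, and numbers $d_1,\dots,d_n\ge0$ such that, for every $i\in[n]$,

$$
\sum_{j=1}^nd_j\ge C,\tag{R1}
$$

$$
d_i+\sum_{j=1}^nv_j<\Theta,\tag{R2}
$$

$$
Cv_{i-1}+v_i\Big(d_i+\frac{v_i}2+\sum_{j>i}v_j\Big)\le Cv_i.\tag{R3}
$$

Let $S(\Theta,C)$ be the supremum of $Cv_0$ over all ramps, and let $V(\Theta,C)=\Theta^2/2+S(\Theta,C)$.

After dividing (R3) by $v_i$, maximizing $\log v_0$ for fixed $n$ is a convex program in the variables $d_i$ and $\log v_i$. We will show that $V$ is exactly the minimax cost of the level game.

We associate prices and levels with a ramp by setting

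$$
\lambda=\max_id_i,\qquad \pi_i=\lambda-d_i,\qquad a_i=\lambda+\sum_{j>i}v_j .
$$

Then $\Theta>a_0>\dots>a_n=\lambda$, and summing (R3) gives

$$
Cv_0+\sum_{j=1}^i\int_{a_j}^{a_{j-1}}(u-\pi_j)\,du\le Cv_i\qquad(i\in[n]). \tag{2}
$$

In particular $v_i\ge v_0$, so $n<\Theta/v_0$.

**Lemma 2.4.** *Let $\sigma=\gamma_\infty^2-1/2$.*

*(a) $S$ is positive, homogeneous of degree two, and nondecreasing and left-continuous in $\Theta$.*

*(b) $S(\Theta,C)\le\min\{\sigma\Theta^2,\ C^2/2\}$.*

*(c) $S(1,c)\to\sigma$ as $c\to\infty$.*

The proof is in Appendix A. We can now define

$$
\gamma(z)=\frac1{\max\{\Theta>0:V(\Theta,z)\le1\}}.
$$

By homogeneity, for every $B>0$,

$$
V(\Theta,C)\le B\iff\Theta\le\frac{\sqrt B}{\gamma(C/\sqrt B)}. \tag{3}
$$

Lemma 2.4 also gives

$$
\frac1{\sqrt2}<\gamma(z)\le\gamma_\infty,\qquad 
\gamma(z)\le\frac1{\sqrt{2-z^2}}\ \ (z\le1),\qquad 
\lim_{z\to\infty}\gamma(z)=\gamma_\infty. \tag{4}
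$$

For the limit, note that $V(\Theta,z)\to\gamma_\infty^2\Theta^2>1$ for each fixed $\Theta>1/\gamma_\infty$.

## 3 Competitive Algorithms for PA-OWT

We present **R**einvesting **A**ccrued **M**argins in the **P**eak (RAMP), which is asymptotically optimal for long horizons. We then handle short horizons with a simpler rule.

### 3.1 Designing RAMP

We begin with a *greedy strategy* for the level game. It maintains a peak budget $s_t$, starting from some $s_0>0$. Let $e_t=(\theta_{t-1}-q_t)_+$. Buying $y\le e_t$ at price $q_t$, rather than along the descending level, saves

$$
\int_{\theta_{t-1}-y}^{\theta_{t-1}}(u-q_t)\,du=e_ty-y^2/2.
$$

The strategy adds this saving to its budget. It buys the largest $y\le e_t$ whose peak charge $Cy$ fits within the new budget:

$$
y_t=\min\Big\{e_t,\ e_t-C+\sqrt{(e_t-C)^2+2s_{t-1}}\Big\},\qquad s_t=s_{t-1}+e_ty_t-\frac{y_t^2}2. \tag{5}
$$

To meet the deadline, RAMP also tracks the lowest final water level that is still possible,

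$$
b_t=\ell(q_1,\dots,q_t,\underbrace{0,\dots,0}_{T-t}).
$$

It keeps its remaining demand proportional to the gap between $\theta_t$ and $b_t$.

> **Algorithm 1: RAMP with parameter $g\in[\gamma(z),\gamma_\infty]$**
>
> 1. Set $\Theta=\sqrt{U\delta}/g$, $\Phi=\Theta-\beta$, $\theta_0=\Theta$, $s_0=U\delta-\Theta^2/2$, and $r_0=1$.
> 2. For $t=1,\dots,T$:
>    - Observe $p_t$, compute $y_t$ and $s_t$ from (5), and set $\theta_t=\theta_{t-1}-y_t$.
>    - Set $r_t=(\theta_t-b_t)_+/\Phi$.
>    - Buy $x_t=r_{t-1}-r_t$.

The choice $g=\gamma_\infty$ is always allowed and requires no optimization. We have $\Phi>0$ because $\Theta>\delta\ge\beta$, and $s_0\ge S(\Theta,C)$ by (3).

### 3.2 Competitive Analysis

We first bound the cost of the greedy strategy and show that it obeys (1).

**Lemma 3.1.** *After every round $\tau$, the greedy strategy satisfies*

$$
\sum_{t\le\tau}q_ty_t+C\max_{t\le\tau}y_t\le s_0+\frac{\Theta^2-\theta_\tau^2}2 .
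$$

*This remains true if $y_\tau$ is replaced by a smaller nonnegative amount and $\theta_\tau$ is updated accordingly.*

*Proof.* For every $y\in[0,y_t]$, the updated budget $s_{t-1}+e_ty-y^2/2$ is at least $\max\{s_{t-1},Cy\}$. Hence $C\max_{t\le\tau}y_t\le s_\tau$, even if the last purchase is reduced. Summing the savings gives $s_\tau=s_0+(\Theta^2-\theta_\tau^2)/2-\sum_{t\le\tau}q_ty_t$. ∎

**Lemma 3.2.** *If $s_0\ge S(\Theta,C)$, the greedy strategy maintains (1) on every sequence of nonnegative prices.*

*Proof.* Suppose (1) fails in round $\tau$. Let $t_1<\dots<t_n\le\tau$ be the rounds with price below $\theta_\tau$, and set

$$
d_i=\theta_\tau-q_{t_i}>0,\qquad v_i=y_{t_i},\qquad v_0=s_0/C.
$$

Then $\sum_id_i>C$, and $d_i+\sum_{j\ge1}v_j\le\theta_\tau+\sum_{t\le\tau}y_t=\Theta$.

In round $t_i$ the level stays above the price, so $y_{t_i}<e_{t_i}$. The budget constraint is therefore tight, which means $Cv_i=s_{t_i}>0$. The saving in that round is

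$$
v_i\Big(\theta_{t_i}-q_{t_i}+\frac{v_i}2\Big)\ge v_i\Big(d_i+\sum_{j>i}v_j+\frac{v_i}2\Big).
$$

Since the budget never decreases, (R3) holds.

Multiply all $d_i$ by a factor slightly below one. This preserves (R1) and makes both (R2) and (R3) strict. We can then increase $v_0$ slightly and obtain a ramp with $Cv_0>s_0\ge S(\Theta,C)$, a contradiction. ∎

**Theorem 3.3.** *If $\kappa\ge3.2$ and $g\in[\gamma(z),\gamma_\infty]$, then RAMP is $(g\sqrt\kappa+2)$-competitive.*

*Proof.* **Feasibility.** The levels $\theta_t$ are nonincreasing. The levels $b_t$ are nondecreasing, with $b_0=\beta$ and $b_T=\mathrm{OPT}-L$. Thus $x_t\ge0$. Lemma 3.2 gives $\theta_T\le b_T$, so $r_T=0$.

**Splitting the purchases.** Let $\tau$ be the first round with $\theta_\tau\le b_\tau$, and let $w=\max\{\theta_\tau,b_{\tau-1}\}$. Then

$$
w\in[\theta_\tau,\theta_{\tau-1}]\cap[b_{\tau-1},b_\tau],\qquad\beta\le w\le\Theta,\qquad\mathrm{OPT}\ge L+w.
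$$

For $t<\tau$, put $y'_t=y_t$ and $\Delta_t=b_t-b_{t-1}$. Put $y'_\tau=\theta_{\tau-1}-w$ and $\Delta_\tau=w-b_{\tau-1}$. Then $\Phi x_t=y'_t+\Delta_t$ for $t\le\tau$, and nothing is bought later. By Lemma 3.1,

$$
\sum_tq_ty'_t+C\max_ty'_t\le U\delta-w^2/2. \tag{6}
$$

**Purchases caused by the deadline.** The function

$$
G_t(u)=\sum_{j\le t}(1-q_j/u)_++T-t
$$

is nondecreasing in $u>0$. It satisfies $G_t(b_t)=C/b_t$ and $G_{t-1}\le G_t+1$. Hence $C/b_{t-1}\le C/b_t+1$.

For $t\le\tau$, let $u=b_{t-1}+\Delta_t\le\min\{b_t,w\}$. Then $C/b_{t-1}-C/u\le1$, so $C\Delta_t\le b_{t-1}u\le w^2$. Since $\sum_t\Delta_t=w-\beta$,

$$
\sum_tq_t\Delta_t+C\max_t\Delta_t\le U(w-\beta)+w^2. \tag{7}
$$

**Combining the bounds.** By (6) and (7), RAMP pays at most

$$
L+\frac{U(L+w)+w^2/2}{\Phi}.
$$

Let $h=\Theta/\Phi$. Since $\Theta/\delta=\sqrt\kappa/g\ge2.3$, we have $h<1.77$. Also $U/\Phi=g\sqrt\kappa+g^2h\beta/\delta$. Using $\beta\le w\le\Theta$, the ratio to $\mathrm{OPT}$ is at most

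$$
\frac U\Phi+\frac{L+hw/2}{L+w}\le g\sqrt\kappa+1+\frac\beta\delta\Big(\big(g^2+\tfrac12\big)h-1\Big).
$$

The last term is below $1$, because $g^2+\frac12<1.105$ and $\beta\le\delta$. ∎

For $\kappa\le3.2$ we have $\kappa\le\sqrt{\kappa/2}+2$. Together with Lemma 2.2, this shows that for all parameters

$$
\alpha^*\le\min\{\kappa,\ \gamma(z)\sqrt\kappa+2\}. \tag{8}
$$

### 3.3 Short Horizons

With few rounds, the adversary cannot lower prices slowly, and a smaller leading constant is achievable.

**Proposition 3.4.** *Let $\theta_0=\Theta=U\sqrt{2/\hat\kappa}$ and $\theta_t=\min\{\theta_{t-1},q_t\}$. Buy $(\theta_{t-1}-\theta_t)/\Theta$ in round $t$, and buy an additional $\theta_T/\Theta$ in round $T$. This rule is $(\sqrt{\hat\kappa/2}+T+1)$-competitive.*

*Proof.* Write $y_j=\theta_{j-1}-\theta_j$ and $\ell=\mathrm{OPT}-L$. Suppose the optimum of Lemma 2.1 uses $k$ rounds, the first of which is $t+1$. Then $k\le T-t$ and $\ell\ge\theta_T+C/k$.

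Whenever $y_j>0$ we have $q_j=\theta_j$. The $t+1$ numbers $y_1,\dots,y_t,\theta_t$ sum to $\Theta$, so Cauchy–Schwarz and the definition of $\hat\kappa$ give

$$
\sum_{j\le t}q_jy_j=\frac12\Big(\Theta^2-\theta_t^2-\sum_{j\le t}y_j^2\Big)\le\frac{t\,\Theta^2}{2(t+1)}\le U\Big(L+\frac Ck\Big).
$$

If $j>t$ and $y_j>0$, then $q_j\le q_{t+1}\le\ell$. The peak charge is at most $C\le T\cdot\mathrm{OPT}$. The total cost is therefore at most

$$
L+\ell+C+\frac U\Theta\Big(L+\frac Ck+\theta_T\Big)\le\big(1+T+\sqrt{\hat\kappa/2}\big)\,\mathrm{OPT}.\qquad∎
$$

## 4 A Matching Fundamental Limit

We show that the greedy strategy is optimal in the level game, and then transfer this bound to PA-OWT.

### 4.1 The Value of the Level Game

By Lemmas 3.1 and 3.2, cost $V(\Theta,C)$ is achievable on sequences of any length. The next theorem is the converse, with a bound on the number of rounds the adversary needs.

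**Theorem 4.1.** *Let $m\ge1$ be an integer and let $N=\lfloor3m^2C/\Theta+2m\rfloor$. Every strategy that is valid for $N$ rounds pays at least $V(\Theta,C)-5\Theta^2/m$ on some sequence of at most $N$ prices from $[0,\Theta]$.*

*Proof.* Rescale so that $\Theta=1$, and write $c$ for the peak coefficient.

**Staircases.** For $b\in[0,1)$, the *staircase to $b$* presents the prices $u_j=1-j(1-b)/m$ for $j=1,\dots,m$, each repeated $\lceil cm\rceil$ times. Its length is at most $cm^2+m$. After the block at price $u_j$, condition (1) forces the level to be at most $u_j+1/m$.

Suppose the strategy enters the staircase at level $\theta$ and leaves at level $\theta'$. For each $u\in[b,1)$, it buys at least $(\theta-u-2/m)_+$ at prices above $u$. Integrating over $u$, its purchase cost on the staircase is at least

$$
b(\theta-\theta')+\tfrac12(\theta-b)_+^2-\tfrac2m. \tag{9}
$$

If $S(1,c)\le1/m$, a single staircase to $0$ proves the theorem. Otherwise, fix a ramp with

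$$
cv_0>\max\{1/m,\ S(1,c)-1/m\}.
$$

It has $n<1/v_0<cm$. Let $\lambda$ and $\pi_1,\dots,\pi_n$ be as in Section 2.3.

**An extremal path.** For $\xi\in\mathbb R^{n+1}$ and $i\in[n]$, define

$$
E_i(\xi)=c(\xi_{i-1}-\xi_i)+\sum_{j=1}^i\pi_j(\xi_{j-1}-\xi_j)+\frac{\xi_i^2-\xi_0^2}2 .
$$

Let $a^*$ maximize $\min_iE_i$ over the compact set

$$
\mathcal P=\{\xi:1\ge\xi_0\ge\dots\ge\xi_n\ge\lambda\},
$$

and let $E^*$ be the maximum. By (2), $E^*\ge cv_0>0$. On $\mathcal P$ we have $E_i(\xi)\le c(\xi_{i-1}-\xi_i)$, because every $\pi_j\le\lambda$. Hence the coordinates of $a^*$ are strictly decreasing.

**The sequences.** For $i\in[n]$, the sequence $\mathcal I_i$ consists of:

1. the staircase to $a_0^*$, omitted if $a_0^*=1$;
2. the prices $\pi_1,\dots,\pi_i$;
3. the staircase to $0$.

Its length is at most $2(cm^2+m)+cm$, and hence at most $N$.

Let $\zeta_0$ be the strategy's level after the first part, and $\zeta_j$ its level after $\pi_j$. These values are the same on all sequences that share the relevant prefix. By (R1) and (1), $\zeta_n\le\lambda\le a_n^*$.

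Apply (9) to both staircases, and bound the peak from below by the purchase at $\pi_i$. The cost on $\mathcal I_i$ is at least

$$
a_0^*(1-\zeta_0)+\frac{(1-a_0^*)^2}2+\sum_{j\le i}\pi_j(\zeta_{j-1}-\zeta_j)+c(\zeta_{i-1}-\zeta_i)+\frac{\zeta_i^2}2-\frac4m .
$$

This equals $\frac12+F_i(\zeta)-\frac4m$, where

$$
F_i(\xi)=E_i(\xi)+\tfrac12(\xi_0-a_0^*)^2.
$$

Each $F_i$ is convex, since it is $\xi_i^2/2$ plus an affine function.

**One sequence is expensive.** We claim that $\max_iF_i(\zeta)\ge E^*$. Suppose instead that this maximum is $E^*-\eta$ with $\eta>0$. Move away from $\zeta$ by setting $a^h=a^*+h(a^*-\zeta)$.

For small $h>0$ the point $a^h$ lies in $\mathcal P$. Its coordinates remain decreasing, and $a^h_n\ge a_n^*$. Also $a^h_0\le1$, because either $a_0^*<1$ or $a_0^*=\zeta_0=1$. Convexity gives

$$
F_i(a^h)\ge(1+h)F_i(a^*)-hF_i(\zeta)\ge E^*+h\eta .
$$

Thus $E_i(a^h)\ge E^*+h\eta-h^2/2>E^*$ for all $i$ when $h$ is small. This contradicts the choice of $a^*$.

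Some $\mathcal I_i$ therefore costs at least $\frac12+E^*-\frac4m\ge V(1,c)-\frac5m$. ∎

### 4.2 Lower Bounds for PA-OWT

A competitive algorithm must be prepared both for a permanent rise to $U$ and for a permanent fall to $L$. These two requirements turn it into a strategy for the level game.

**Lemma 4.2.** *Suppose an $\alpha$-competitive algorithm exists, $0<\Theta\le U/\alpha-L$, and $1\le N<T$. Then the level game $(\Theta,C)$ has a strategy that is valid for $N$ rounds and pays at most $U\big(L+C/(T-N)\big)$ in those rounds.*

*Proof.* Give the algorithm the prices $L+q_t$, which lie in $[L,U]$ because $\alpha\ge1$. If $r_t$ is its remaining demand, set

$$
\theta_t=\big((\Theta+L)r_t-L\big)_+.
$$

Then $\theta_0=\Theta$ and $0\le y_t\le(U/\alpha)x_t$.

Continuing after round $t\le N$ with price $U$ shows that $Ur_t\le\alpha\big(L+\ell(q_1,\dots,q_t)\big)$. This implies (1). Continuing with price $L$ shows that

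$$
\sum_{j\le t}q_jx_j+C\max_{j\le t}x_j\le\alpha\Big(L+\frac C{T-N}\Big).
$$

Multiplying by $U/\alpha$ gives the cost bound. ∎

**Theorem 4.3.** *If $T\ge\kappa^{1/3}$ and $m=\lfloor\kappa^{1/6}\rfloor$, then $\alpha^*\ge(1-30/m)\,\gamma(z)\sqrt\kappa-1$.*

*Proof.* We may assume $m>30$. Take an $\alpha$-competitive algorithm, and put $\Theta=U/\alpha-L$ and $\Theta_*=\sqrt{U\delta}/\gamma(z)$. We claim that

$$
(1-30/m)\,\Theta\le\Theta_*. \tag{10}
$$

This is clear unless $\Theta>\Theta_*$. In that case $C/\Theta\le z\le T/\sqrt\kappa\le T/m^3$. Since also $m^2\le T$, the number $N$ in Theorem 4.1 is at most $5T/m$. Theorem 4.1 and Lemma 4.2 give

$$
V(\Theta,C)-\frac{5\Theta^2}m\le\frac{U\delta}{1-5/m}\le U\delta+\frac{10\Theta^2}m,
$$

where we used $U\delta\le\Theta_*^2<\Theta^2$.

For $\Theta'\in(\Theta_*,\Theta)$, equation (3) gives $V(\Theta',C)>U\delta$. Since $S$ is nondecreasing, letting $\Theta'\downarrow\Theta_*$ yields $V(\Theta,C)\ge U\delta+(\Theta^2-\Theta_*^2)/2$. Hence $\Theta^2-\Theta_*^2\le30\Theta^2/m$, which implies (10).

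Finally, (10) gives $\alpha\ge(1-30/m)\,U/(\Theta_*+L)$, and

$$
\frac U{\Theta_*+L}\ge\frac U{\Theta_*}-\frac{UL}{\Theta_*^2}\ge\gamma(z)\sqrt\kappa-1.\qquad∎
$$

The next bound matches Proposition 3.4 on short horizons.

**Proposition 4.4.** *For all parameters, $\alpha^*\ge\sqrt{\hat\kappa/2}-T$.*

*Proof.* Take an $\alpha$-competitive algorithm and put $\Theta=U/\alpha-L$. We show that $\Theta\le2C+U\sqrt{2/\hat\kappa}$, and may assume $\Theta>2C$.

Let $t$ attain the maximum defining $\hat\kappa$. Apply Lemma 4.2 with $N=t$, and present $q_j=\Theta\big(1-\frac j{t+1}\big)$ for $j\in[t]$. Condition (1) gives $\theta_j\le q_j+C$. Summation by parts yields

$$
U\Big(L+\frac C{T-t}\Big)\ge\sum_{j\le t}q_jy_j=\frac\Theta{t+1}\sum_{j\le t}(\Theta-\theta_j)\ge\frac{t}{2(t+1)}\,\Theta(\Theta-2C).
$$

Thus $(\Theta-2C)^2\le2U^2/\hat\kappa$, as required.

Since $L+2C\le2T\delta$, we obtain $1/\alpha\le\sqrt{2/\hat\kappa}+2T/\kappa$. The inequality $1/(x+y)\ge1/x-y/x^2$ and the bound $\hat\kappa\le\kappa$ complete the proof. ∎

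We also sharpen the two-instance argument of [1, Theorem 4.1] by counting the algorithm's peak charge.

**Proposition 4.5.** *For all parameters, $\alpha^*\ge\sqrt{\kappa/8}$.*

*Proof.* We may assume $\kappa\ge8$. Let $n=\lfloor T/2\rfloor\ge T/3$ and $P=\sqrt{2U\delta}\in[4\delta,U]$. Present the price $P-C/n\in[L,U]$ for $n$ rounds, and suppose an $\alpha$-competitive algorithm buys a total of $X$.

Continuing with price $U$ gives $U(1-X)\le\alpha P$. Continuing with price $L$ gives $PX\le2\alpha\delta$, since the peak is at least $X/n$. Therefore $1\le\alpha(P/U+2\delta/P)=\alpha\sqrt{8/\kappa}$. ∎

### 4.3 Proof of Theorem 1.1

**Case $T\le\kappa^{1/3}$.** Propositions 3.4 and 4.4 give $\alpha^*=\sqrt{\hat\kappa/2}+O(\kappa^{1/3})$. Here $z\le T/\sqrt\kappa\le\kappa^{-1/6}$, so (4) gives $\gamma(z)=1/\sqrt2+O(\kappa^{-1/3})$. The formula follows.

**Case $T>\kappa^{1/3}$.** Inequality (8) and Theorem 4.3 give $\alpha^*=\gamma(z)\sqrt\kappa+O(\kappa^{1/3})$. Taking $t=\lfloor\sqrt T\rfloor$ in the definition of $\hat\kappa$ shows that

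$$
\kappa\ge\hat\kappa\ge\frac t{t+1}\Big(1-\frac tT\Big)\kappa\ge(1-T^{-1/2})^2\kappa .
$$

Thus $\sqrt\kappa-\sqrt{\hat\kappa}\le\kappa^{1/3}$, and the formula follows again.

**Sharpness.** The bounds for all parameters follow from (4), (8) and Proposition 4.5. For $L=0$, $U=C=1$ and $T\to\infty$, we have $z\to\infty$ and $\hat\kappa/\kappa\to1$, so $\alpha^*/\sqrt\kappa\to\gamma_\infty$. For $L=0$, $U=1$, $T=2$ and $C\to0$, we have $z\to0$ and $\hat\kappa=\kappa/4$, so $\alpha^*/\sqrt\kappa\to1/\sqrt8$. ∎

## 5 Extensions

Both results in this section are proved in Appendix B. The first gives near-optimality without requiring $\kappa$ to be large.

**Theorem 5.1.** *For every fixed $\epsilon>0$, there is an online algorithm that is $(1+\epsilon)\alpha^*$-competitive for all $L,U,C,T$ and uses $T^{O_\epsilon(1)}$ real arithmetic operations, comparisons and square roots.*

In the unknown-horizon model of [1], the buyer learns $T$ only when the last round begins. Bibbens et al. show that the ratio is unbounded when $L=0$ and $C\le U$. For positive $L$, the level game gives a nearly exact answer.

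**Theorem 5.2.** *Let $W=U+C$, and suppose $L>0$ and $2WL\le(U-L)^2$. In the unknown-horizon model, the best ratio achievable simultaneously for all horizons differs by at most $1$ from*

$$
\gamma\Big(\frac C{\sqrt{WL}}\Big)\sqrt{\frac WL}.
$$

## 6 Conclusion

We have determined the leading term of the optimal competitive ratio of PA-OWT in every parameter regime with $\kappa\to\infty$. A short horizon lowers the ratio through $\hat\kappa$, while the peak charge raises it through $\gamma(z)$.

Several questions remain. We do not have a closed form for $\alpha^*$ at finite $\kappa$, and we do not know whether the error term $O(\kappa^{1/3})$ is tight. It would also be interesting to find a version of the level game that gives sharp constants for the consistency–robustness trade-off of [1].

## Appendix A: Proofs of Preliminaries

*Proof of Lemma 2.4.*

**Part (a).** Choose $n$ with $C/n<\min\{C,\Theta\}$. For small $\eta>0$, the values $d_i=C/n$ and $v_i=\eta^{n+1-i}$ form a ramp, so $S>0$. Scaling $\Theta,C,d,v$ by a common factor preserves (R1)–(R3), which gives homogeneity. The parameter $\Theta$ appears only in the strict inequalities (R2), which gives monotonicity and left-continuity.

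**Part (b).** By (R3), $Cv_0\le Cv_1-v_1^2/2\le C^2/2$.

For the other bound, let $\rho=\coth A$, so that $\rho^2=1+2\sigma$. On $(0,1)$, the function $1/(2w)+\operatorname{artanh}w$ is minimized at $w=1/\sqrt3$, where it equals $A$. Hence for $0<\lambda<M$ and $w=\lambda/(\rho M)$,

$$
\int_\lambda^M\frac{\lambda\,du}{\sigma M^2+(M^2-u^2)/2}=2w\,(A-\operatorname{artanh}w)\le1, \tag{11}
$$

with equality when $w=1/\sqrt3$.

Fix a ramp, with $\lambda,\pi_i,a_i$ as in Section 2.3. Let $\mu$ be the continuous function on $[\lambda,a_0]$ with $\mu(\lambda)=\lambda$ and slope $d_i/\lambda\in[0,1]$ on $[a_i,a_{i-1}]$. Then $\mu(u)\le u$, and $M:=\mu(a_0)$ lies in $(\lambda,\Theta)$. On $(a_i,a_{i-1})$,

$$
\mu\mu'\le u\mu'=(u-\lambda)\mu'+d_i\le u-\pi_i .
$$

Substituting into (2) gives, for $u\in[a_i,a_{i-1}]$,

$$
Cv_i\ge Cv_0+\frac{M^2-\mu(a_i)^2}2\ge Cv_0+\frac{M^2-\mu(u)^2}2 .
$$

By (R1) and a change of variables,

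$$
1\le\sum_i\frac{d_i}C=\sum_i\int_{a_i}^{a_{i-1}}\frac{\lambda\mu'(u)}{Cv_i}\,du\le\int_\lambda^M\frac{\lambda\,du}{Cv_0+(M^2-u^2)/2}.
$$

Comparing with (11) yields $Cv_0\le\sigma M^2\le\sigma\Theta^2$.

**Part (c).** Fix $s\in(0,\sigma)$. Put $\lambda=\rho/\sqrt3<1$ and $P(u)=s+(1-u^2)/2$. The equality case of (11) gives $\lambda\int_\lambda^1du/P(u)>1$.

Let $u_0=\lambda$ and $u_{k+1}=u_k+P(u_k)/c$. Let $u_{n+1}$ be the first term that is at least $1$. Set $d_i=\lambda$ for $i\in[n]$, and $v_i=P(u_{n-i})/c$ for $0\le i\le n$.

Then $\lambda+\sum_{j>i}v_j=u_{n-i}$, so (R2) holds with $\Theta=1$. Condition (R3) holds with equality, because

$$
c(v_i-v_{i-1})=\frac{u_{n-i+1}^2-u_{n-i}^2}2=v_i\Big(u_{n-i}+\frac{v_i}2\Big).
$$

Finally, $n/c=\sum_{k<n}(u_{k+1}-u_k)/P(u_k)$ is a Riemann sum that tends to $\int_\lambda^1du/P(u)$ as $c\to\infty$. So $n\lambda\ge c$ for all large $c$, which is (R1). For these $c$ we have $S(1,c)\ge cv_0\ge s$. Since $s<\sigma$ was arbitrary, part (b) completes the proof. ∎

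## Appendix B: Proofs of the Extensions

*Proof of Theorem 5.1.* It suffices to achieve $(1+O(\epsilon))\alpha^*$ for small $\epsilon$. Let $K=\epsilon^{-6}$.

**Case $\kappa>K$.** Use the rule of Proposition 3.4 if $T\le\kappa^{1/3}$. Otherwise use RAMP with $\gamma(z)\le g\le\min\{\gamma_\infty,\gamma(z)+\epsilon\}$. By Section 4.3 the ratio is at most $\alpha^*+O(\epsilon\sqrt\kappa)$, which suffices by Proposition 4.5.

It remains to find $g$. By (4), $g=\gamma_\infty$ works when $z$ exceeds a constant $z_\epsilon$. For $z\le z_\epsilon$, test the values $g=1/\sqrt2+j\epsilon<\gamma_\infty$ with integer $j\ge1$. Such a value satisfies $g<\gamma(z)$ exactly when some ramp for $(1,gz)$ has $gzv_0>g^2-1/2$. Since $g^2-1/2\ge\epsilon$, that ramp has $n<z_\epsilon/\epsilon$.

Each test is thus a first-order condition on $z$ over the reals whose size depends only on $\epsilon$. By quantifier elimination [9], it reduces to $O_\epsilon(1)$ polynomial sign tests. Use the smallest tested value with $g\ge\gamma(z)$, or $\gamma_\infty$ if there is none.

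**Case $\kappa\le K$.** Let $J=\lceil K/\epsilon\rceil$ and $M=\lceil(K+1)T/\epsilon\rceil$. Consider the finite version of PA-OWT with prices $L+j(U-L)/J$, for $0\le j\le J$, and purchases that are multiples of $1/M$.

Rounding down any algorithm's cumulative purchases changes each $x_t$ by at most $1/M$. It therefore changes the cost by at most $(TU+C)/M\le\epsilon\delta$. So the finite version has optimal ratio at most $\alpha^*+\epsilon$.

The final ratio depends only on the histogram of prices, the purchase cost and the peak. Together with the amount bought, these give at most $(T+1)^{J+1}(JM+1)(M+1)^2$ states. Backward induction over these states finds an optimal strategy.

Run that strategy on the true prices rounded up to the grid. Rounding does not lower the strategy's cost, and it raises $\mathrm{OPT}$ by at most $\epsilon\delta$. The ratio is therefore at most $(1+\epsilon)(\alpha^*+\epsilon)$. ∎

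*Proof of Theorem 5.2.* Let $g=\gamma(C/\sqrt{WL})$ and $\Theta_*=\sqrt{WL}/g$. By (4), $\Theta_*<\sqrt{2WL}\le U-L$.

**Upper bound.** Run the greedy strategy from level $\Theta_*$ with $s_0=WL-\Theta_*^2/2$. By (3) and Lemma 3.2, it maintains (1). Buy $y_t/\Theta_*$ in each round, and an additional $\theta_T/\Theta_*$ in the last round. By Lemma 3.1 the cost is at most

$$
L+\frac{WL+W\theta_T}{\Theta_*}\le\Big(1+g\sqrt{W/L}\Big)\mathrm{OPT},
$$

since $\mathrm{OPT}\ge L+\theta_T$.

**Lower bound.** Take an algorithm that is $\alpha$-competitive for all horizons, and suppose $W/\alpha-L>\Theta_*$. Put $\Theta=\min\{U-L,\ W/\alpha-L\}>\Theta_*$. As in Lemma 4.2, give the algorithm the prices $L+q_t$ and set $\theta_t=((\Theta+L)r_t-L)_+$.

Ending after round $t$ with one final round at price $U$ costs the algorithm at least $Wr_t$. This gives (1). Appending arbitrarily many rounds at price $L$ shows that the strategy pays at most $(W/\alpha)\cdot\alpha L=WL$.

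Theorem 4.1 with $m\to\infty$ now gives $V(\Theta,C)\le WL$, contradicting (3). Hence

$$
\alpha\ge\frac W{\Theta_*+L}\ge g\sqrt{W/L}-g^2\ge g\sqrt{W/L}-1.\qquad∎
$$
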